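\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{\bf When Can Online Updating Replace the Raw Data? Storage Limits of Variable Selection for Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online updating methods select variables from summary statistics instead of raw data. We determine when they can match the accuracy of the offline penalized likelihood estimator, measured by excess penalized risk. Among folded concave penalties and canonical generalized linear models, storage of a fixed polynomial order in the dimension suffices for all values of the tuning parameter if and only if the penalty is the LASSO or the family is Gaussian. In every other case, including logistic regression with SCAD or MCP, a stream of any prescribed polynomial length must essentially be stored in full once the tuning parameter is a small constant. For the selection of a fixed number $s\ge2$ of variables in a non-Gaussian model, we find the whole trade-off. Up to logarithmic factors, $n$ observations in dimension $p$ processed with $M$ bits are worth $\min[n,\max\{nM/p^s,(nM^s/p^s)^{1/(s+1)}\}]$ offline observations. The lower bounds hold for i.i.d.\ data with bounded covariates and allow unlimited computing time.
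\end{abstract}
\noindent{\it Keywords:} Streaming data; Penalized likelihood; Best subset selection; Memory--sample trade-off.

\section{Introduction}

A data set is streaming when its observations arrive in sequence and cannot be revisited. Suppose that we have seen $(x_t,y_t)$, $t=1,\dots,n$, with $x_t\in\mathbb R^p$. In the Gaussian linear model, the Gram matrix and the vector $\sum_ty_tx_t$ determine every penalized likelihood estimator, so about $p^2$ numbers replace the $np$ raw ones. Other generalized linear models (GLMs) have no such statistics. Online updating rests on the hope that approximate ones will do.

Schifano et al.\ (2016) and Luo and Song (2020) developed this idea in low dimension. Ma, Lin and Gai (2021) proposed a general framework for variable selection. They replace the past log-likelihood by a quadratic expansion and combine it with an arbitrary penalty, such as the LASSO (Tibshirani, 1996), SCAD (Fan and Li, 2001) or MCP (Zhang, 2010). In high dimension, Steinhardt, Wager and Liang (2014) and Han et al.\ (2024) gave procedures with $O(p)$ storage. Gao et al.\ (2026) obtained the offline rate for a renewable LASSO with $O(p^2)$ storage and removed earlier restrictions on the number of batches. These guarantees require the unpenalized risk to have a sparse minimizer, which is then the target. Offline selection needs no such assumption: it competes with the best model of a given size, whatever the truth may be (Greenshtein, 2006). A general framework should preserve this property, and we ask for which models and penalties it can.

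Known lower bounds do not settle the question. Those for logistic regression concern worst-case data sets (Munteanu et al., 2018; Dexter, Drineas and Khanna, 2024). For i.i.d.\ data, Steinhardt and Duchi (2015) treated sparse linear regression with storage below $p$, and [A] treats problems such as sparse non-Gaussian component analysis. Closest to our proof is the work on noisy parities. Dagan and Shamir (2018) obtained a tight trade-off when the bias is sufficiently small. Kol, Raz and Tal (2017) and Garg, Raz and Tal (2018) treated sparse parities without noise, and Garg et al.\ (2021) added noise. The optimal dependence on the noise was recently obtained in [B]. Its memory bound for $k$-sparse parities is nearly tight for streams of length $2^{O(k)}$, and is in general weaker for longer streams.

This paper gives three answers. First, we find the optimal accuracy of selecting $s$ variables as a function of $n$, $p$ and the storage, up to logarithmic factors. Second, we classify the pairs of a family and a folded concave penalty for which online updating loses nothing. Third, for heterogeneous batches, which Ma, Lin and Gai left open, we show that even recovering the true support can require the raw data. The main tool is a lower bound for sparse noisy parities that has the exact exponents in the stream length, the storage and the bias simultaneously. To our knowledge this bound is also new.

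Section 2 states the results. Section 3 gives an algorithm that attains the trade-off. Section 4 works out two examples, and Section 5 concludes. All proofs are in the Supplementary Material at the end.

\section{Methodologies and Main Results}

\subsection{Setup}

In a canonical GLM, $y$ has density $\exp\{y\eta-b(\eta)\}$ with respect to a fixed law, where $\eta=x^\top\beta$. Define the empirical risk, the risk and the penalty by
\[
F_n(\beta)=\frac1n\sum_{t=1}^n\{b(x_t^\top\beta)-y_tx_t^\top\beta\},\quad
F=\E F_n,\quad
J_\lambda(\beta)=\lambda^2\sum_{j=1}^p\rho(|\beta_j|/\lambda).
\]
The parameter set is $\Theta_s=\{\beta:\|\beta\|_1\le1,\ \|\beta\|_0\le s\}$. The choice $s=p$ puts no cap on the model size. The offline estimator minimizes $F_n+J_\lambda$ over $\Theta_s$. With $Q=F+J_\lambda$, the \emph{excess risk} of $\beta$ is $Q(\beta)-\min_{\Theta_s}Q$.

\subsection{Online Updating Procedures}

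An \emph{$M$-bit procedure} starts from a fixed state $V_0$ and updates it by
\[
V_t=\varphi_t(V_{t-1},x_t,y_t,U)\in\{0,1\}^M .
\]
Here $U$ is independent randomness, which is not charged to the storage. The output is a function of $(V_n,U)$. The maps $\varphi_t$ are arbitrary measurable functions, and they may depend on everything except the unknown distribution of the data.

Let $R(n,M)$ be the infimum of the numbers $r$ such that some $M$-bit procedure outputs a point of $\Theta_s$ with excess risk at most $r$, with probability at least $2/3$, under every distribution allowed by Condition \ref{c2} below.

\subsection{Theoretical Properties}

We work under the following conditions.

\begin{condition}\label{c1}
The function $b$ is the cumulant function of a nondegenerate probability law and is finite on $[-2,2]$.
\end{condition}

\begin{condition}\label{c2}
The observations are i.i.d., $x\in[-1,1]^p$ and $\E e^{|y|}\le K$, where $K\ge2\exp(2\max_{[-2,2]}|b|)$ is a constant.
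\end{condition}

\begin{condition}\label{c3}
The function $\rho$ is concave and nondecreasing on $[0,\infty)$, and $\rho(0)=0$.
\end{condition}

\begin{remark}\label{r1}
Condition \ref{c1} covers the Gaussian, logistic and Poisson models. It makes $b$ analytic near $[-1,1]$. By the theorem of Marcinkiewicz (1939), only a Gaussian law has a polynomial cumulant function. Hence $b^{(k)}\not\equiv0$ for every $k$ in a non-Gaussian family. Condition \ref{c2} allows every correctly specified GLM with $x\in[-1,1]^p$ and $\|\beta_0\|_1\le1$. Condition \ref{c3} covers the LASSO (linear $\rho$), SCAD, MCP, the $\ell_0$ penalty and best subset selection ($\rho=0$).
\end{remark}

Write $L=\log(np)$. The positive constants $c$ and $C$ depend only on $b$, $K$, $\rho$ and $k$, unless stated otherwise. For every penalty and every $s$, the offline estimator has excess risk at most $C\sqrt{L/n}$ with high probability (Lemma \ref{dev}). Define the effective sample size $n_k$ by
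\[
n_k^*=\max\Big\{\frac{nM}{p^k},\ \Big(\frac{nM^k}{p^k}\Big)^{1/(k+1)}\Big\},
\qquad n_k=\max\{1,\min(n,n_k^*)\}.
\]

\begin{theorem}[Storage--Accuracy Trade-off]\label{t1}
Assume Conditions \ref{c1}--\ref{c3}. Let $k\ge2$ and $b^{(k)}\not\equiv0$. There is a constant $\lambda_0>0$ such that the following hold for $0<\lambda\le\lambda_0$, $p\ge C$ and $M\ge CL^{k+1}$.

(a) If $s=k$, then
\[
\frac{c}{\sqrt{L^5\,n_k}}\ \le\ R(n,M)\ \le\ C\sqrt{\frac{L^{k+2}}{n_k}} .
\]

(b) If $\rho$ is not linear, the lower bound holds for every $s\ge k$, including $s=p$, with constants that also depend on $\lambda$.
\end{theorem}

We have $n_k^*\ge n$ exactly when $M\ge\min(np,p^k)$. Thus, to select $k$ variables with offline accuracy, one needs room either for the raw data or for one number per candidate model. The constants in (a) do not depend on $\lambda$. So (a) also covers vanishing penalties, such as BIC over models of size at most $k$.

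The next theorem shows that the loss affects the selected variables themselves.

\begin{theorem}[Failure of Online Selection]\label{t2}
Let $b$, $k$, $\rho$, $s$ and $\lambda$ be as in either part of Theorem \ref{t1}, with the same dependence of the constants. Let $N\ge n$, put $L=\log(Np)$, and suppose that $p\ge C$, $n\ge CL$ and $M\ge L$. There is a family of distributions satisfying Condition \ref{c2}, indexed by sets $T$ of $k$ variables, with the following properties.

(a) Each is a correctly specified GLM with $2k$ nonzero coefficients, and every minimizer of $Q$ over $\Theta_s$ has support $T$.

(b) With probability at least $1-1/p$, the offline estimator based on $n$ observations has support exactly $T$.

(c) If an $M$-bit procedure reads $N$ observations and outputs a set $\hat S$ of at most $q\ge1$ variables, then on average over $T$,
\[
\PP(\hat S\cap T\ne\emptyset)\le
C\Big[\frac qp+\frac Nn\Big\{\frac{L^5M}{p^k}+L^4\Big(\frac{L^6M}{np}\Big)^k\Big\}\Big].
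\]
\end{theorem}

Take $N=n\le p^{k-1}$ and $q=o(p)$. A procedure with $o(np/L^8)$ bits then finds none of the variables that the offline estimator selects. Notice that $T$ is the best model under the given cap or penalty. It is not the true support, which is larger.

Call the pair $(b,\rho)$ \emph{renewable} if there is an exponent $a$ with the following property. For $s=p$ and every fixed $\lambda>0$, storage of $p^aL^{O(1)}$ bits suffices for excess risk $L^{O(1)}n^{-1/2}$, for all $n$ and $p$.

\begin{theorem}[Classification]\label{t3}
Under Conditions \ref{c1}--\ref{c3}, the pair $(b,\rho)$ is renewable if and only if $\rho$ is linear or the family is Gaussian. More precisely, for $s=p$, the storage needed for excess risk $L^{O(1)}n^{-1/2}$ is as follows.

(a) If $\rho$ is linear, $O(pL)$ bits suffice.

(b) If the family is Gaussian, $O(p^2L)$ bits suffice. If also $\rho$ is not linear, $p^2/L^{O(1)}$ bits are necessary for $n\ge p$ and every sufficiently small fixed $\lambda$.

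(c) Otherwise, for every $A\ge1$ and every sufficiently small fixed $\lambda$ (depending on $A$), $np/L^{O(1)}$ bits are necessary whenever $p\le n\le p^A$. Storing the data in $O(npL)$ bits suffices.
\end{theorem}

The sufficiency statements are standard, and the new part is that there are no other cases. The lower bounds in all three theorems come from the next lemma.

Let $\T=\{1,\dots,d\}^k$. For $w\in\{-1,1\}^{k\times d}$ and $T\in\T$, put $\chi_T(w)=\prod_{l=1}^kw_{l,T_l}$. Under $\PP_0$, let $w^{(1)},\dots,w^{(n)}$ be i.i.d.\ uniform. Under $\PP_T$, let them be i.i.d.\ with density $1+\varepsilon\chi_T$ relative to the uniform law.

\begin{lemma}\label{par}
Let $k,d\ge2$, $0<|\varepsilon|\le1$, and let $M\ge L\ge\max\{1,\log(nd)\}$. Suppose that an $M$-bit procedure reads $w^{(1)},\dots,w^{(n)}$ and outputs a list $\cL\subset\T$ of at most $\alpha d^k$ elements. Then
\[
\frac1{d^k}\sum_{T\in\T}\PP_T(T\in\cL)\le2\alpha+
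\frac{C}{d^k}\Big[1+n\varepsilon^2\big\{L^4M+L^3(L^5M\varepsilon^2)^k\big\}\Big].
\]
\end{lemma}

Testing one candidate takes about $\varepsilon^{-2}$ observations. During that time one can keep counters for $M$ candidates, or keep the raw values of $M\varepsilon^2$ columns and test the $(M\varepsilon^2)^k$ candidates among them. The lemma says that nothing does substantially better.

\begin{remark}
A method that processes batches of size $n_0$ and keeps $M$ bits between batches obeys all the lower bounds above with $M+n_0p$ in place of $M$. Indeed, in our construction only the signs $w$ have to be buffered, and the rest of each observation can be made part of $U$.
\end{remark}

Our last theorem concerns the true support. It drops the i.i.d.\ assumption and the bound on $\|\beta\|_1$.

\begin{theorem}[Heterogeneous Batches]\label{t4}
Let $s\ge3$, $h=\lfloor(p-1)/3\rfloor$ and $1\le n\le\binom h{s-2}$. There is a family of correctly specified logistic models with $s$ nonzero coefficients, each of size $O\{s\log(n+s)\}$, and with fixed binary designs consisting of two batches of $n$ and $s+1$ rows, such that:

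(a) offline best subset selection finds the true support with probability at least $0.99$;

(b) any procedure that keeps $M$ bits between the batches, and finds the true support with probability at least $2/3$ in every model of the family, has $M\ge0.06\,nh$.
\end{theorem}

This theorem is more elementary than the others. Its proof adapts the indexing reductions of Liberty et al.\ (2016) and Munteanu et al.\ (2018).

\section{Online Updating Window Algorithm}

\subsection{Windows and Summaries}

Let $s=k$ and $M'=M/(CL^{k+1})\ge1$, with $C$ large. Put
\[
g=\Big\lfloor\min\big[p,\ \max\{M'^{1/k},(M'p^k/n)^{1/(k+1)}\}\big]\Big\rfloor .
\]
Divide the variables into $\lceil p/g\rceil$ groups of size at most $g$. Each $k$-tuple of groups defines a \emph{window}, namely their union. Every model of size $k$ lies in some window. We visit the windows in turn and give each of them $m=\lfloor n/\lceil p/g\rceil^k\rfloor$ fresh observations.

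Since $m\le n(g/p)^k$, we have $gm\le M'$ or $g^k\le M'$. In the first case we store the responses and the raw covariates of the window. In the second case we replace $b$ by a polynomial of degree $CL$, following Huggins, Adams and Broderick (2017). We then store $\sum_ty_tx_{tj}$ for the variables of the window, and the sums of all monomials of degree at most $CL$ that involve at most $k$ of these variables. All numbers are kept to $O(L)$ bits.

\subsection{Summary of Algorithm}

\begin{algorithm}[H]
\caption{Online selection of $k$ variables with $M$ bits}
\begin{algorithmic}[1]
\STATE If $m<CL$, output $0$ and stop.
\FOR{each window}
\STATE Read $m$ observations and form the summary of Section 3.1.
\STATE Minimize the resulting approximation to $F_m+J_\lambda$ over the points of $\Theta_k$ supported in the window.
\STATE If the minimum is the smallest so far, record it together with the minimizer, rounded toward zero. Erase the summary.
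\ENDFOR
\STATE Output the recorded minimizer.
\end{algorithmic}
\end{algorithm}

\section{Examples}

In both examples we select the best $s$ variables and omit logarithmic factors.

\subsection{Example 1 (Gaussian linear model)}

The Gram matrix gives excess risk $n^{-1/2}$ with $p^2$ bits, for every $s$ and $n$. Theorem \ref{t1} shows that this storage is already necessary for $s=2$ when $n\ge p$.

\subsection{Example 2 (Logistic model)}

Fix $s\ge3$. Suppose first that the storage is linear in $p$, as it is when one keeps the diagonal of the Hessian. For $n\le p^{s-1}$ we have $n_s=n^{1/(s+1)}$, so the best possible excess risk is $n^{-1/(2s+2)}$.

Suppose next that there is room for the whole Hessian. For $p\le n\le p^{s-2}$ we have $n_s=p(n/p)^{1/(s+1)}$. With $s=10$, a stream of $p^3$ observations is worth only $p^{13/11}$ offline observations. Simply storing the first $p$ observations and ignoring the rest is not much worse. The same conclusions hold for Poisson regression.

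\section{Conclusion}

Online updating can replace the raw data for two reasons: the criterion is convex, or the loss is quadratic. Among folded concave penalized likelihoods there is no third reason. Outside these cases, a guarantee of offline accuracy from a small summary must use further assumptions on the data. Our results are therefore compatible with the known oracle properties, in which the data are i.i.d.\ and the tuning is chosen to select the true model.

Some limits should be kept in mind. We compare with global minimizers, not with stationary points. The number $k$ is fixed, and so is $\lambda$ when the model size is not capped. The hard designs contain strongly correlated variables, and Theorem \ref{t4} uses nearly separable data. The sharp dependence on a growing model size and the exact logarithmic factors remain open.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
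\appendix

\section{Proof of Lemma \ref{par}}

By conditioning on $U$, we may assume that the procedure is deterministic. All expectations in this section are under $\PP_0$, and $\F_i$ is generated by $w^{(1)},\dots,w^{(i)}$.

We first bound the evidence that can accumulate on a set of candidates described by $M$ bits. Let $I\subset\{1,\dots,n\}$ be an interval of length $\ell$. Let the weights $f_i(T)\in[0,2]$ be $\F_i$-measurable, and put
\[
z_i(T)=f_{i-1}(T)\chi_T(w^{(i)}),\qquad Y(A)=\sum_{i\in I}\sum_{T\in A}z_i(T).
\]

\begin{lemma}\label{sel}
Let $A\subset\T$ be a random set that takes at most $2^M$ values, and let $a=\E|A|$. Then
\[
\E|Y(A)|\le C\sqrt{ML\ell a}+C\sqrt{ML^3}\,a^{1-1/(2k)}+e^{-2L}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} We show that on an event $\mathcal E$ of probability at least $1-e^{-(k+4)L}$,
\begin{equation}\label{rip}
\sum_{i\in I}\Big\{\sum_{T\in B}z_i(T)\Big\}^2\le CL|B|(\ell+L^2|B|)\quad\text{for all }B\subset\T .
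\end{equation}
This is an upper restricted isometry bound with predictable weights. We use Maurey's sampling argument, as Rudelson and Vershynin (2008) and Haviv and Regev (2016) did for independent rows.

Write $\bar z_i(B)$ for the average of $z_i$ over a set or tuple $B$. Consider the $O(L)$ levels $\eta=2^{-j}$, $0\le j\le\lceil k\log_2d\rceil$, and put $r_\eta=\lceil C_1L/\eta^2\rceil$ with $C_1$ large. For $B'\in\T^{r_\eta}$ define
\[
N(B')=\#\{i\in I:|\bar z_i(B')|>\eta/2\},\quad
\Pi(B')=\sum_{i\in I}\PP_0\{|\bar z_i(B')|>\eta/2\mid\F_{i-1}\}.
\]
A Bernoulli variable $\xi$ with mean $\pi$ has $\E e^{\xi}\le e^{2\pi}$, so $\E\exp\{N(B')-2\Pi(B')\}\le1$. There are at most $e^{kLr_\eta}$ tuples. Markov's inequality and a union bound give an event $\mathcal E$ of the stated probability on which
\begin{equation}\label{cnt}
N(B')\le2\Pi(B')+CL^2/\eta^2\quad\text{for all }\eta\text{ and }B'\in\T^{r_\eta}.
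\end{equation}

Fix an outcome in $\mathcal E$, a level $\eta$ and a nonempty set $B$. Draw the entries of $B'$ independently and uniformly from $B$. Fix $i$ and substitute any value for $w^{(i)}$, keeping $f_{i-1}$ unchanged. By Hoeffding's inequality, $|\bar z_i(B')-\bar z_i(B)|>\eta/4$ has probability at most $2e^{-r_\eta\eta^2/128}\le1/(2n)$ over $B'$. Averaging \eqref{cnt} over $B'$ therefore gives
\[
\tfrac12\#\{i\in I:|\bar z_i(B)|>\eta\}\le2\sum_{i\in I}\PP_0\{|\bar z_i(B)|>\eta/4\mid\F_{i-1}\}+1+\frac{CL^2}{\eta^2}.
\]
The functions $\chi_T$ are orthonormal, so $\E\{\bar z_i(B)^2\mid\F_{i-1}\}\le4/|B|$. By Chebyshev's inequality, the count on the left is at most $C(\ell/|B|+L^2)/\eta^2$. For each $i$, either $|\bar z_i(B)|\le d^{-k}$ or $\eta<|\bar z_i(B)|\le2\eta$ for some level. Summing over the levels yields $\sum_i\bar z_i(B)^2\le CL(\ell/|B|+L^2)$, which is \eqref{rip}.

\emph{Step 2.} Every nonempty set $D\subset\T$ has a partition $D_1,\dots,D_k$ such that
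\begin{equation}\label{slice}
\#\{T\in D_l:T_l=j\}\le|D|^{1-1/k}\quad\text{for all }l,j.
\end{equation}
To see this, call $j$ heavy in direction $l$ if more than $|D|^{1-1/k}$ elements of $D$ have $T_l=j$. Each direction has fewer than $|D|^{1/k}$ heavy indices. Put $T$ in $D_l$ if $l$ is the first direction in which $T_l$ is not heavy, and put it in $D_1$ if there is no such direction. Then \eqref{slice} is immediate unless $l=1$ and $j$ is heavy. In that case all other coordinates of the elements counted are heavy, so there are at most $|D|^{(k-1)/k}$ of them.

\emph{Step 3.} Fix $D$ and $l$. We can write $Y(D_l)=\sum_{i\in I}\sum_jw^{(i)}_{lj}u_{ij}$, where
\[
u_{ij}=w^{(i)}_{lj}\sum_{T\in D_l,\,T_l=j}z_i(T)
\]
depends only on $\F_{i-1}$ and on the rows of $w^{(i)}$ other than row $l$. Successive conditioning gives
\[
\E\exp\Big\{\theta Y(D_l)-\frac{\theta^2}2\sum_{i,j}u_{ij}^2\Big\}\le1\quad\text{for all real }\theta.
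\]
On $\mathcal E$, \eqref{rip} and \eqref{slice} give $\sum_{i,j}u_{ij}^2\le v(D):=CL(\ell|D|+L^2|D|^{2-1/k})$. Hence
\[
\PP_0\big[\mathcal E\cap\{|Y(D_l)|>\sqrt{2xv(D)}\}\big]\le2e^{-x}.
\]
Take $x=M+CL\le C'M$ and a union bound over $l$ and over the possible values $D$ of $A$. Then $|Y(A)|\le C\sqrt{Mv(A)}$ outside an event of probability at most $e^{-(k+3)L}$. On that event, $|Y(A)|\le2nd^k\le2e^{kL}$. Jensen's inequality, applied to $|A|^{1/2}$ and $|A|^{1-1/(2k)}$, finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{par}]
We follow the likelihood ratio of the state and discard mass before this ratio becomes large. Truncation of this kind goes back to Raz (2017). Here it is applied to the gains over dyadic time intervals.

Let $\ell_t$ be the largest power of two dividing $t$. Put $I_t=\{t-\ell_t+1,\dots,t\}$ and $\delta=1/(3L)$. Starting from $f_0\equiv1$, and with $z_i$ as above, define recursively
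\begin{align*}
g_t(T)&=\E\big[f_{t-1}(T)\{1+\varepsilon\chi_T(w^{(t)})\}\mid V_t\big],&
h_t(T)&=\varepsilon\,\E\Big[\sum_{i\in I_t}z_i(T)\Bigm|V_t\Big],\\
A_t&=\{T:h_t(T)>\delta\},& f_t(T)&=g_t(T)1\{T\notin A_t\}.
\end{align*}
All four are functions of $V_t$, and $0\le f_t\le g_t$.

\emph{The weights are bounded.} For $i\le t$, the state $V_t$ is conditionally independent of $\F_i$ given $V_i$. Therefore, suppressing $T$,
\[
\E(f_i\mid V_t)\le\E(g_i\mid V_t)=\E(f_{i-1}\mid V_t)+\varepsilon\E(z_i\mid V_t).
\]
Summing over $i\in I_t$ gives $f_t\le\E(f_{t-\ell_t}\mid V_t)+h_t$. Since $f_t=0$ when $h_t>\delta$, we get $\sup f_t\le\sup f_{t-\ell_t}+\delta$. Passing from $t$ to $t-\ell_t$ deletes one nonzero binary digit. Hence $f_t\le1+\delta(1+\log_2n)\le2$, and $g_t\le4$.

\emph{Reduction to the discarded mass.} By induction on $t$,
\[
\PP_T(V_t=v)\ge\E[f_t(T)1\{V_t=v\}]\quad\text{for all }v.
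\]
Indeed, the claim at time $t-1$ and one transition under $\PP_T$ give the lower bound $\E[g_t(T)1\{V_t=v\}]$. Since $\E g_t=\E f_{t-1}$, the total mass missing from the right side at time $n$ is
\[
1-\E f_n(T)=\sum_{t=1}^n\E[g_t(T)1\{T\in A_t\}]\le4\sum_{t=1}^n\PP_0(T\in A_t).
\]
Thus $\PP_T(T\in\cL)\le2\PP_0(T\in\cL)+4\sum_t\PP_0(T\in A_t)$. Averaging over $T$,
\begin{equation}\label{red}
\frac1{d^k}\sum_T\PP_T(T\in\cL)\le2\alpha+\frac4{d^k}\sum_{t=1}^na_t,\qquad a_t=\E|A_t|.
\end{equation}

\emph{Short intervals.} Let $\ell_0=c_0/(\varepsilon^2L^3)$ with $c_0$ small, and suppose that $\ell_t\le\ell_0$. Put $Z=\varepsilon\sum_{i\in I_t}z_i(T)$, so that $|Z|\le2n$. By the inequalities of Markov, Jensen and Azuma,
\[
\PP_0(T\in A_t)\le\frac2\delta\E(Z-\delta/2)_+\le\frac{4n}\delta\exp\Big(-\frac{\delta^2}{32\varepsilon^2\ell_t}\Big)\le\frac1{nd^k}.
\]
These times contribute at most $1$ to $\sum_ta_t$.

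\emph{Long intervals.} The set $A_t$ is a function of $V_t$, so it takes at most $2^M$ values. With $I=I_t$,
\[
\delta a_t\le\E\sum_{T\in A_t}h_t(T)=\varepsilon\E Y(A_t).
\]
Apply Lemma \ref{sel} and solve for $a_t$, according to which of its three terms is largest. This gives
\[
a_t\le C\{\varepsilon^2ML^3\ell_t+(\varepsilon^2ML^5)^k+1/n\}.
\]
At most $n/\ell_0$ times have $\ell_t>\ell_0$, and $\sum_t\ell_t\le n(1+\log_2n)\le3nL$. Therefore
\[
\sum_ta_t\le C\{1+n\varepsilon^2L^4M+n\varepsilon^2L^3(\varepsilon^2ML^5)^k\}.
\]
Substituting in \eqref{red} proves the lemma.
\end{proof}

\section{From Parities to Penalized Likelihoods}

We need a standard deviation bound.

\begin{lemma}\label{dev}
Assume Conditions \ref{c1} and \ref{c2}. Let $L\ge\max\{1,\log(mp)\}$ and $m\ge CL$. With probability at least $1-e^{-L}$,
\[
\sup_{\|\beta\|_1\le1}|F_m(\beta)-F(\beta)|\le C\sqrt{L/m},\quad
\max_{t\le m}|y_t|\le CL,\quad\frac1m\sum_{t\le m}|y_t|\le2K .
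\]
\end{lemma}

\begin{proof}
The function $b$ is Lipschitz on $[-1,1]$. By symmetrization and contraction, the expected supremum for the term $b(x^\top\beta)$ is at most $C\E\|m^{-1}\sum_t\sigma_tx_t\|_\infty\le C\sqrt{L/m}$, where the $\sigma_t$ are random signs. The bounded differences inequality gives the tail bound. The deviation of the linear term is at most $\|m^{-1}\sum_ty_tx_t-\E yx\|_\infty$. Bernstein's inequality controls this quantity and the average of $|y_t|$. A union bound controls $\max_t|y_t|$.
\end{proof}

\emph{The construction.} Since $b^{(k)}$ is analytic and not identically zero, there are $0<r<\eta_0<1/4$, a sign $\varsigma$ and $\kappa>0$ such that $\varsigma b^{(k)}\ge\kappa$ on $[\eta_0-r,\eta_0+r]$. Put $\gamma=2\eta_0/k$. Let $\zeta_1,\dots,\zeta_k$ be independent and uniform on $\{1/2-r/4,\,1/2+r/4\}$. Given $\zeta$, draw $y$ from the family with natural parameter $\gamma\sum_l\zeta_l$.

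Put $d=\lfloor p/k\rfloor-2$, and divide the variables into $k$ blocks of size at least $d+2$. In block $l$, two special variables equal $\zeta_l\pm2\tau v_l$, and the others equal $\zeta_l+\tau w_{lj}$, $j=1,2,\dots$. Here $0<\tau\le r/8$ is a constant chosen below, so $x\in[-1,1]^p$. Under the null law, the $v_l$ and $w_{lj}$ are independent uniform signs, independent of $(\zeta,y)$.

Identify $T\in\T$ with the set of variables $\zeta_l+\tau w_{l,T_l}$, $l=1,\dots,k$. For $0<\varepsilon\le1/2$, the law indexed by $T$ has density $1-\varsigma\varepsilon\chi_T(w)$ with respect to the null law. Each of these laws is a correctly specified GLM, with coefficient $\gamma/2$ on each special variable and zero elsewhere. The signs $w_{lj}$ with $j\le d$ follow the model of Lemma \ref{par}. All other ingredients are independent of them and have a law that does not depend on $T$. Hence an $M$-bit procedure for the GLM is an $M$-bit procedure in Lemma \ref{par}.

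\begin{lemma}\label{gad}
In either case of Theorem \ref{t1}, there is $\lambda_0>0$ such that for $\lambda\le\lambda_0$ one can choose $\tau$ and $c_1>0$ with the following properties under the law indexed by $T$. They depend on $\lambda$ only in case (b) of that theorem.

(i) Every $\beta\in\Theta_s$ with excess risk at most $c_1\varepsilon$ has $\min_{j\in T}|\beta_j|\ge c_1$.

(ii) Every minimizer of $Q$ over $\Theta_s$ has support $T$. If $n\varepsilon^2\ge CL$, then on the event of Lemma \ref{dev} so does every offline estimator.
\end{lemma}

\begin{proof}
Let $F^0$ and $F^T$ be the risks under the null law and the law indexed by $T$. Let $\Phi$ denote $F^0$, $F^T$, or the empirical risk in the situation of (ii).

\emph{Step 1: the block sums.} Let $\theta(\beta)\in\mathbb R^k$ be the vector of block sums of $\beta$. Then $|x^\top\beta-\zeta^\top\theta(\beta)|\le2\tau$. The function
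\[
G(\theta)=\E\{b(\zeta^\top\theta)-y\zeta^\top\theta\}
\]
is strictly convex on the unit $\ell_1$ ball, and its gradient vanishes at $\theta^*=(\gamma,\dots,\gamma)$. So there is $\Delta>0$ such that $G(\theta)<G(\theta^*)+\Delta$ implies
\begin{equation}\label{near}
\|\theta-\theta^*\|_1\le\min(r,\gamma/2).
\end{equation}
Put $\Lambda=\max_{[-1,1]}|b'|+2K$ and require $2\tau\Lambda\le\Delta/8$. Then $|\Phi(\beta)-G(\theta(\beta))|\le\Delta/4$ on $\Theta_s$. For the empirical risk this uses $n\ge CL$.

By concavity, $\lambda^2\rho(\gamma/\lambda)\le\lambda\gamma\rho(1)$ for $\lambda\le\gamma$. Take $\lambda_0$ so small that a vector with one entry $\gamma$ in each block has penalty at most $\Delta/4$. Comparison with this vector shows that every minimizer $\beta$ of $\Phi+J_\lambda$ has $G(\theta(\beta))\le G(\theta^*)+3\Delta/4$. Thus \eqref{near} holds for $\theta(\beta)$, and every block sum is at least $\gamma/2$.

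\emph{Step 2: every minimizer has exactly one nonzero entry per block.} If $s=k$, this follows from Step 1. Otherwise $\rho$ is not linear. The function $\psi(u)=\rho(u)/u$ is continuous and nonincreasing on $(0,\infty)$. An equality $\psi(u/2)=\psi(u)$ forces the concave function $\rho$ to be linear on $[0,u]$, so it fails for all large $u$. After decreasing $\lambda_0$, we have
\[
c_2=\lambda\min\{\psi(u/2)-\psi(u):\gamma/(2\lambda)\le u\le1/\lambda\}>0 .
\]
Suppose that block $l$ of a minimizer has $\ell_1$ norm $\mu\in[\gamma/2,1]$, of which $\mu'$ lies outside an entry of largest modulus. The other entries have modulus at most $\mu/2$. The penalty of the block is therefore
\[
\lambda\sum_{j:\beta_j\ne0}|\beta_j|\psi(|\beta_j|/\lambda)
\ge\lambda\mu\psi(\mu/\lambda)+c_2\mu'
\ge\lambda^2\rho(\theta_l/\lambda)+c_2\mu' .
\]
Move the whole block sum $\theta_l$ to that largest entry. The vector stays in $\Theta_s$, and the penalty drops by at least $c_2\mu'$. Each linear predictor changes by at most $4\tau\mu'$, so $\Phi$ rises by at most $4\tau\Lambda\mu'$. Choosing $\tau<c_2/(4\Lambda)$ forces $\mu'=0$.

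\emph{Step 3: the parity breaks the tie.} Take a minimizer of $Q^0=F^0+J_\lambda$, and move its nonzero entries within their blocks to $T$. A move from an ordinary variable does not change $F^0$. A move from a special variable halves an independent centred noise term, which cannot increase $F^0$ because $b$ is convex. So the resulting vector $\beta^T$ also minimizes $Q^0$.

Since $k\ge2$, the function $\chi_T$ is orthogonal to $yx^\top\beta$ under the null law. Hence
\[
Q(\beta)=Q^0(\beta)-\varepsilon H(\beta),\qquad H(\beta)=\varsigma\E_0\{\chi_T(w)b(x^\top\beta)\}.
\]
For a uniform sign $w$ we have $\E\{w\phi(w)\}=\frac12\int_{-1}^1\phi'$. Applying this to the $k$ signs in $T$ gives
\[
H(\beta)=\tau^k\prod_{j\in T}\beta_j\cdot\E\{\varsigma b^{(k)}(\tilde x^\top\beta)\},
\]
where $\tilde x$ is $x$ with these signs replaced by independent uniform variables on $[-1,1]$. Thus $|H(\beta)|\le C\min_{j\in T}|\beta_j|$ on $\Theta_s$. By \eqref{near},
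\[
|\tilde x^\top\beta^T-\eta_0|\le r/2+r/4+2\tau\le r,
\]
so $H(\beta^T)\ge2c_3$, where $c_3=\kappa(\tau\gamma/2)^k/2$. It follows that $\min Q\le\min Q^0-2c_3\varepsilon$. If $\beta$ has excess risk at most $c_3\varepsilon$, then $H(\beta)\ge c_3$. This proves (i).

An offline estimator has excess risk at most $C\sqrt{L/n}\le c_1\varepsilon$. Now (ii) follows from (i) and Step 2.
\end{proof}

\section{Proofs of the Theorems}

\begin{proof}[Proof of Theorem \ref{t1}]
\emph{Lower bound.} Given the output $\tilde\beta$ of an $M$-bit procedure, let
\[
\cL=\{T:\min_{j\in T}|\tilde\beta_j|\ge c_1\}.
\]
As $\|\tilde\beta\|_1\le1$, this list has at most $c_1^{-k}$ elements, so we may take $\alpha=(c_1d)^{-k}$. By Lemma \ref{gad}, excess risk at most $c_1\varepsilon$ implies $T\in\cL$. Also $d\ge p/(2k)$ for large $p$.

If $n_k^*<n$, take $\varepsilon^{-2}=C_2L^5n_k$. The bound of Lemma \ref{par} is then at most
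\[
C\{p^{-k}+L^4\varepsilon^2n_k^*+(L^5\varepsilon^2n_k^*)^{k+1}\},
\]
which is below $2/3$ when $C_2$ and $p$ are large.

If $n_k^*\ge n$, take $\varepsilon^{-2}=4n$. The Cauchy--Schwarz inequality gives
\[
\PP_T(T\in\cL)\le\{(1+\varepsilon^2)^n\PP_0(T\in\cL)\}^{1/2}.
\]
The average over $T$ is at most $\sqrt{e\alpha}<2/3$. In both cases $R(n,M)\ge c_1\varepsilon$.

\emph{Upper bound.} We analyse Algorithm 1. By the choice of $g$,
\[
n/\lceil p/g\rceil^k\ge c\,n(g/p)^k\ge c\min(n,n_k^*)/L^{k+1}.
\]
If $m<CL$, then $n_k\le CL^{k+2}$. The claim then holds because the excess risk of $0$ is at most $C$.

Otherwise there are at most $n$ windows, so Lemma \ref{dev} holds for all of them with probability at least $1-1/p$. The algorithm may output $0$ if some $|y_t|$ exceeds $CL$.

A raw summary takes $O(gmL)$ bits. For the other summary, analyticity of $b$ implies that its Chebyshev expansion of degree $CL$ has error at most $1/n$ on $[-1,1]$. The coefficients of this polynomial are at most $e^{CL}$. As $\|\beta\|_1\le1$, it is enough to know the $O(g^kL^k)$ monomial sums to $O(L)$ bits each. So the summary that is used fits in $M$ bits, together with the $O(L)$ bits of the record. It determines $F_m$ within $C/n$ at the points of $\Theta_k$ supported in the window. Rounding toward zero does not increase the penalty and changes $F$ by at most $C/n$.

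A window containing the support of a minimizer of $Q$ yields a value at most $\min Q+C\sqrt{L/m}$. The output $\tilde\beta$ has $Q(\tilde\beta)$ at most its recorded value plus $C\sqrt{L/m}$. Its excess risk is therefore at most $C\sqrt{L/m}\le C\sqrt{L^{k+2}/n_k}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Use the construction above with $\varepsilon^2=CL/n$. Parts (a) and (b) follow from Lemmas \ref{dev} and \ref{gad}. The list $\{T:T\cap\hat S\ne\emptyset\}$ has at most $qd^{k-1}$ elements. Part (c) is Lemma \ref{par} for a stream of length $N$, with $\alpha=q/d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
For (a), write $\beta=u^+-u^-$, with $(u^+,u^-,u_0)$ in the probability simplex on $2p+1$ points. The function $F(u^+-u^-)+\lambda\rho(1)(1-u_0)$ is convex. It dominates $Q(\beta)$ and has the same minimum. Its stochastic gradients have bounded second moment in the maximum norm. For such a problem, averaged entropic mirror descent has expected excess risk $O(\sqrt{L/n})$ (Nemirovski et al., 2009). It stores only the sum of the gradients and the sum of the iterates, and $O(L)$ bits per entry make the rounding negligible.

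In the Gaussian family, $F_n$ is determined by $\sum_tx_tx_t^\top$, $\sum_tx_t$ and $\sum_ty_tx_t$. In any family it is determined by the data. Lemma \ref{dev} now gives the upper bounds in (b) and (c).

If $\rho$ is not linear and $n\ge p$, Theorem \ref{t1}(b) shows that excess risk $L^{O(1)}n^{-1/2}$ requires $n_k^*\ge n/L^{O(1)}$. This means that $M\ge\min(np,p^k)/L^{O(1)}$. Take $k=2$ for (b). For (c), take $k=\lceil A\rceil+1$, which Remark \ref{r1} permits. Finally, (c) with $n=p^A$ and $A\ge a$ rules out any proposed exponent $a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Put $k=s-2$. Use an intercept, $h$ address variables and $h$ pairs of twin variables, and set any remaining variables to zero. Fix distinct $k$-sets $S_1,\dots,S_n$ of address variables. A model is indexed by a matrix $a\in\{0,1\}^{n\times h}$ and a position $(i^*,j^*)$.

In row $i$ of the first batch, the address variables indicate $S_i$, and pair $j$ equals $(a_{ij},1-a_{ij})$. Let $x^\circ$ have ones exactly at the intercept, at $S_{i^*}$ and at both twins of pair $j^*$. The second batch consists of $x^\circ$, the $k$ rows obtained from it by deleting one address, the row obtained by deleting both twins, and the row with the intercept alone.

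Let $B=\log\{100(n+s+1)\}$. The true intercept is $-(2k+1)B$. The true coefficient is $2B$ on $S_{i^*}$ and on the twin of pair $j^*$ that is zero in row $i^*$, and it is zero elsewhere. The linear predictor is $B$ at $x^\circ$ and at most $-B$ at every other row. So with probability at least $0.99$, the response is $1$ at $x^\circ$ and $0$ elsewhere. Call these the ideal responses.

(a) Given the ideal responses, the true parameter has likelihood at least $0.99$. Let $\beta$ be $s$-sparse with likelihood above $1/2$. Then $x^\top\beta$ is positive at $x^\circ$ and negative at all other rows. The second batch forces a negative intercept, positive coefficients on $S_{i^*}$, and a positive sum on pair $j^*$. By sparsity, $\beta$ uses exactly one of these twins and no other variable. If it used the wrong twin, row $i^*$ and $x^\circ$ would have the same linear predictor. Hence $\beta$ has the true support.

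(b) Draw $a$ and $(i^*,j^*)$ uniformly and independently, and run the procedure on the ideal responses. It errs with probability at most $1/3+0.01<0.35$. Its state $V$ after the first batch depends only on $(a,U)$, and the second batch depends only on $(i^*,j^*)$. The true support reveals $a_{i^*j^*}$. By independence of the entries of $a$, Fano's inequality and concavity of the binary entropy $H_2$,
\[
M\ge I(a;V\mid U)\ge\sum_{i,j}I(a_{ij};V\mid U)\ge nh\{1-H_2(0.35)\}\ge0.06\,nh.\qedhere
\]
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item {[A]} Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.
\item {[B]} An optimal memory lower bound for learning parity with noise. arXiv:2612.49123.
\item Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. \emph{COLT}.
\item Dexter, G., Drineas, P. and Khanna, R. (2024). The space complexity of approximating logistic loss. arXiv:2412.02639.
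\item Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} 96, 1348--1360.
\item Gao, J., Peng, L., Guo, X. and Lian, H. (2026). Renewable Lasso without batch-number constraints: a gradient-enhanced approach. arXiv:2606.11738.
\item Garg, S., Kothari, P. K., Liu, P. and Raz, R. (2021). Memory-sample lower bounds for learning parity with noise. \emph{RANDOM}.
\item Garg, S., Raz, R. and Tal, A. (2018). Extractor-based time-space lower bounds for learning. \emph{STOC}.
\item Greenshtein, E. (2006). Best subset selection, persistence in high-dimensional statistical learning and optimization under $\ell_1$ constraint. \emph{Ann. Statist.} 34, 2367--2386.
\item Han, R., Luo, L., Luo, Y., Lin, Y. and Huang, J. (2024). Adaptive debiased lasso in high-dimensional generalized linear models with streaming data. arXiv:2405.18284.
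\item Haviv, I. and Regev, O. (2016). The restricted isometry property of subsampled Fourier matrices. \emph{SODA}.
\item Huggins, J. H., Adams, R. P. and Broderick, T. (2017). PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. arXiv:1709.09216.
\item Kol, G., Raz, R. and Tal, A. (2017). Time-space hardness of learning sparse parities. \emph{STOC}.
\item Liberty, E., Mitzenmacher, M., Thaler, J. and Ullman, J. (2016). Space lower bounds for itemset frequency sketches. \emph{PODS}.
\item Luo, L. and Song, P. X.-K. (2020). Renewable estimation and incremental inference in generalized linear models with streaming data sets. \emph{J. R. Stat. Soc. B} 82, 69--97.
\item Ma, X., Lin, L. and Gai, Y. (2021). A general framework of online updating variable selection for generalized linear models with streaming datasets. arXiv:2101.08639.
\item Marcinkiewicz, J. (1939). Sur une propri\'et\'e de la loi de Gauss. \emph{Math. Z.} 44, 612--618.
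\item Munteanu, A., Schwiegelshohn, C., Sohler, C. and Woodruff, D. P. (2018). On coresets for logistic regression. arXiv:1805.08571.
\item Nemirovski, A., Juditsky, A., Lan, G. and Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. \emph{SIAM J. Optim.} 19, 1574--1609.
\item Raz, R. (2017). A time-space lower bound for a large class of learning problems. \emph{FOCS}.
\item Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.} 61, 1025--1045.
\item Schifano, E. D., Wu, J., Wang, C., Yan, J. and Chen, M.-H. (2016). Online updating of statistical inference in the big data setting. \emph{Technometrics} 58, 393--403.
\item Steinhardt, J. and Duchi, J. (2015). Minimax rates for memory-bounded sparse linear regression. \emph{COLT}.
\item Steinhardt, J., Wager, S. and Liang, P. (2014). The statistics of streaming sparse regression. arXiv:1412.4182.
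\item Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{J. R. Stat. Soc. B} 58, 267--288.
\item Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. \emph{Ann. Statist.} 38, 894--942.
\end{list}}

\end{document}
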